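# Identification of linear causal models whose coefficients change with every observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear acyclic causal model without confounders can be identified from observational data when its disturbances are non-gaussian (Shimizu et al. 2005). That theorem requires every data vector to be generated with the same connection strengths. We remove this requirement. Each coefficient may be drawn anew for each observation, independently, from an unknown distribution. Assuming finite moments, we prove that the complete graph remains identifiable unless some edge is of one of three explicit types. In particular, non-gaussianity still suffices, for all coefficient distributions, unless the tails in some equation are exactly of exponential order. Moreover, the absolute value of a reversible coefficient must be constant or a scaled beta variable, and all such laws occur. The original theorem is a special case, and we strengthen it for fixed coefficients too: when random-coefficient competitors are admitted, the only new exceptional disturbances are the hyperbolic secant laws.

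## 1 INTRODUCTION

Shimizu et al. (2005, 2006) showed that the linear non-gaussian acyclic model (LiNGAM) is determined by the distribution of the data. In that model, a cause has exactly the same effect on every unit in the population. Yet patients differ in their response to a drug, and households in their response to a price. If each unit is observed only once, can the causal structure still be found?

Known extensions of the theorem leave this question open. Gaussian disturbances can be admitted (Hoyer et al. 2008; see also Forré 2026), as can nonlinear mechanisms (Zhang and Hyvärinen 2009; Peters et al. 2014) and noise of varying scale (Immer et al. 2023). In all these models the parents change only the location and scale of a possibly transformed effect. A random coefficient generally changes its shape as well. Mesters et al. (2026) weaken independence of the disturbances to mean independence. This covers random coefficients, but conditional means cannot orient an edge when both regressions are linear. That happens, for example, whenever the cause and the coefficient are symmetric about zero.

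The closest work treats varying coefficients parametrically. Li et al. (2018) use gaussian random effects, and Huang et al. (2019) use gaussian mixtures with repeated observations of each unit. Nonparametric random-coefficient regression (Beran and Hall 1992) takes the causal direction as known. Here we give an identifiability theorem with unknown order, unknown coefficient distributions and one observation per unit. It needs no faithfulness, genericity, smoothness or support assumption.

Section 2 defines the model and section 3 states the results. Section 4 turns them into a discovery procedure. Section 5 examines how far the assumptions are necessary, and section 6 concludes. The proofs are in the appendices.

## 2 LINEAR NETWORKS WITH RANDOM COEFFICIENTS

We consider processes with the following properties.

1. The variables $x_1,\dots,x_n$ have a causal order $k(i)$, and
$$x_i=\sum_{k(j)<k(i)}b_{ij}x_j+e_i. \tag{1}$$
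2. The coefficients $b_{ij}$ and disturbances $e_i$ are mutually independent random variables, drawn anew for each data vector. A coefficient may be constant.
3. Each $e_i$ has a density.

We call such a process a *model*, and set $b_{ij}=0$ when $k(j)\ge k(i)$. Its graph has an edge $j\to i$ when $b_{ij}$ is not almost surely zero. The variables $e_i,b_{i1},\dots,b_{in}$ are the *entries* of *row* $i$. We require one more property of the true model, but not of its competitors.

4. Either all entries have finite moments of every order, or all coefficients are constant and the disturbances have finite variances.

The second alternative, with non-gaussian disturbances, is LiNGAM.

Write $M_V(t)=Ee^{tV}$ and $K_V=\log M_V$. A variable has *exponential tails* if $M_V$ is finite near zero but not on all of $\mathbb R$. A row has exponential tails if the generating function of every entry is finite near zero and at least one entry has exponential tails.

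A *hyperbolic secant law* is an affine image of a density proportional to $e^{\kappa z}/\cosh z$, with $|\kappa|<1$. Equivalently,
$$M_V(t)=e^{ct}\frac{\cos\phi}{\cos(at+\phi)},\qquad a>0,\quad |\phi|<\pi/2. \tag{2}$$
A *scaled beta* variable is a positive multiple of a $\mathrm{Beta}(p,q)$ variable, with $p,q>0$.

## 3 MODEL IDENTIFICATION

Call an edge $j\to i$ *exceptional* if it is of one of the following types.

- **(G)** $|b_{ij}|$ is constant, $e_i$ is gaussian, and all other entries of row $i$ are gaussian or constant.
- **(H)** All coefficients in row $i$ are constant, and $e_i$ has a hyperbolic secant law.
- **(B)** $b_{ij}$ is not constant, $|b_{ij}|$ is constant or scaled beta, and row $i$ has exponential tails.

**Theorem 1** *Let a model satisfy property 4 and have no exceptional edge. Then every model generating the same distribution of $\mathbf x$ has the same graph. Corresponding entries of the two models have the same characteristic function near zero, and hence the same moments. If the generating functions of the coefficients are finite near zero, corresponding entries have the same law.*

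*If the competing model has constant coefficients, edges of type (H) may be allowed.*

The last sentence gives back the LiNGAM theorem. Three further consequences can be read from the list.

- *Non-gaussianity survives heterogeneity.* If $e_i$ is non-gaussian and row $i$ does not have exponential tails, no edge into $i$ is exceptional. This covers all rows with bounded or sub-gaussian entries. It also covers all rows with a heavier entry, such as a lognormal one.
- *Heterogeneity can replace non-gaussianity.* If $|b_{ij}|$ is neither constant nor scaled beta, the edge is not exceptional, whatever the disturbances are. Examples are a gaussian coefficient, even with mean zero, a coefficient uniform on $[1,2]$, and an effect present in only part of the population.
- *LiNGAM is identifiable in a much larger class.* An edge with a constant coefficient can be exceptional only if $e_i$ is gaussian or hyperbolic secant.

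The core of the proof concerns two variables. Call $(X,Y)$ a *reversible pair* if
$$Y=A+BX,\qquad X=C+DY, \tag{3}$$
where $A,B,X$ are independent, $C,D,Y$ are independent, $A$ and $C$ have densities, and $B$ is not almost surely zero. Two representations of the same joint law can always be placed on one probability space, by making them conditionally independent given $(X,Y)$.

**Theorem 2** *Let $(X,Y)$ be a reversible pair with finite moments of every order. If $B$ is constant, finite variances suffice. Then one of the following holds.*

- **(g)** *$|B|$ is constant and $A$ is gaussian.*
- **(h)** *$B$ is constant, $A$ is hyperbolic secant, and $D$ is not constant.*
- **(b)** *$B$ is not constant, $|B|$ is constant or scaled beta, and $A$ has exponential tails.*

There is no fixed mixing matrix here, so independent component analysis does not apply. We instead reweight the distribution towards large values of $Y$. By the second equation in (3), $X/Y$ then approaches $D$. By the first, $Y$ is a sum of two independent terms, and such terms can share a large total in only a few ways. Appendix A makes this precise. Appendix B derives Theorem 1.

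## 4 DISCOVERY PROCEDURE

Say that $x_j$ is *explained by the other variables* if its conditional law given them is that of $e'+\sum_{k\ne j}b'_kx_k$, for some independent $e',b'_k$ with $e'$ having a density. Under the assumptions of Theorem 1, this happens exactly when $j$ has no children (Lemma 9). The graph is therefore obtained from the distribution as follows.

---

1. Find a variable $x_j$ that is explained by the others.
2. Compute the quadratic polynomial $E[x_j^2\mid\mathbf x_{-j}]$. The coefficient of $x_k^2$ is $Eb_{jk}^2$. Draw $k\to j$ when it is positive.
3. Delete $x_j$ and repeat.

---

The procedure also finds edges whose average effect is zero. It operates on the population distribution, and we make no finite-sample claim.

## 5 EXAMINING THE ASSUMPTIONS

Each exceptional type contains reversible pairs.

**Type (G).** Let $X$ be standard gaussian and $0<\rho<1$. Let $B=\pm\rho$ with any probabilities, and let $A$ be centred gaussian with variance $1-\rho^2$. Then $(X,Y)$ is exchangeable, and hence reversible.

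**Type (H).** Let $X$ and $A$ both have the law (2) with $a=1$ and $c=0$, and put $Y=X+A$. Apply the identity
$$\frac1{\cos u\,\cos(u+s)}=\frac{s}{\sin s}\int_0^1\frac{dv}{\cos^2(u+sv)}$$
with $u=t+\phi$ to $Ee^{sX+tY}$. It shows that $X=C+DY$ in joint law, where $D$ is uniform on $[0,1]$ and $C$ is logistic with $M_C(s)=s/\sin s$. The list of exceptional disturbances for constant coefficients is thus exact.

**Type (B).** Let $G_0,G_1,G_2$ be independent gamma variables with a common scale, and put $X=G_0+G_1$ and $Y=G_0+G_2$. By the classical independence of gamma sums and proportions (see Lukacs 1955), (3) holds with
$$A=G_2,\quad B=G_0/X,\quad C=G_1,\quad D=G_0/Y.$$
Every beta law arises as $B$. So the list of laws of $|B|$ in Theorem 2 is exact as well.

Independence within a row cannot simply be dropped. Let $B$ have any law with $|B|<1$, and put $Y=BX+\sqrt{1-B^2}\,N$, where $B,X,N$ are independent and $X,N$ are standard gaussian. This well-known mixture is exchangeable. After scaling, every bounded coefficient can therefore be reversed if it may depend on the disturbance. Boundedness is the only obstacle.

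**Theorem 3** *Allow arbitrary dependence within each row, keeping the rows independent and requiring $e_i$ to have a conditional density given the coefficients. Suppose that all entries have finite moments of every order and that the coefficient of every edge is unbounded. Then the graph and all joint moments of each row are identifiable among all such models.*

## 6 CONCLUSIONS AND FUTURE WORK

Identification of a linear acyclic model does not depend on all units sharing the same coefficients. Apart from three types of edge, the distribution of single observations determines the graph and the moments of the individual effects.

Two questions remain open. We have not listed the disturbance laws for which an edge of type (B) can really be reversed, and an exceptional edge need not make a particular model unidentifiable. We also do not know whether Theorem 1 holds for random coefficients when only finitely many moments exist.

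## A PROOF OF THE TWO-VARIABLE THEOREM

We use two classical facts (see Lukacs 1970).

- If a characteristic function agrees near zero with an analytic function, then the generating function is finite, and given by the corresponding formula, up to the first real singularity on each side.
- A non-degenerate law whose generating function is entire, of finite order and without zeros is gaussian. This follows from the theorems of Hadamard and Marcinkiewicz.

### A.1 Preliminaries

The pair $(X,Y)$ has a density. If $E|Y|^m<\infty$, then $E|A+Bx|^m<\infty$ for two values of $x$, so $A$ and $B$ have finite $m$-th moments. The same applies to $X$, $C$ and $D$.

The polynomial $E[Y^2\mid X]$ has leading coefficient $EB^2>0$. Thus $X$ and $Y$ are dependent, and $D$ is not almost surely zero. We may therefore interchange $X$ and $Y$. We may also rescale either of them or change its sign.

Put $Z=BX$. Computing $Ee^{sX+tY}$ in both ways gives
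$$M_A(t)\,EM_X(s+tB)=M_C(s)\,EM_Y(t+sD), \tag{4}$$
where both sides may be infinite. If $M_Y=M_AM_Z$ is finite near zero, then so are $M_A$, $M_Z$, $M_X$ and $M_C$. The same holds for finiteness on all of $\mathbb R$, and with $X$ and $Y$ interchanged.

Let $\beta$ and $\delta$ be the essential suprema of $|B|$ and $|D|$. The first lemma uses the canonical correlations of Lancaster (1958).

**Lemma 1** *If all moments are finite, then $EB^2\,ED^2<1$ and $\beta\delta\le1$. This remains true if $A$ may depend on $B$, and $C$ on $D$, provided $(X,Y)$ has a density.*

Proof: Let $p_m$ and $q_m$ be the orthonormal polynomials of $X$ and $Y$, and put $\rho_m=E\,p_m(X)q_m(Y)$. The function $E[q_m(Y)\mid X]$ is a polynomial of degree at most $m$. It is orthogonal to $X^l$ for $l<m$, because $E[X^l\mid Y]$ has degree at most $l$. So it equals $\rho_mp_m(X)$. Likewise $E[p_m(X)\mid Y]=\rho_mq_m(Y)$.

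Comparing leading coefficients gives $EB^m\,ED^m=\rho_m^2$. For $m\ge1$ this is less than one, since $(X,Y)$ does not lie on an algebraic curve. Now take $m$-th roots along even $m\to\infty$. ∎

### A.2 A constant coefficient

The first half of the next proof is the quadratic regression argument of Laha and Lukacs (1960).

**Lemma 2** *Let $B$ be constant and the variances finite. Then either $D$ is constant and $X,A$ are gaussian, or $BD$ is uniform on $[0,1]$, $X$ and $A$ are hyperbolic secant, and $C$ is logistic.*

Proof: Rescale $X$ so that $B=1$. Put $c=EC$ and $\theta=ED=\operatorname{Var}X/\operatorname{Var}Y\in(0,1)$. We have
$$E[X\mid Y]=c+\theta Y,\qquad \operatorname{Var}(X\mid Y)=\operatorname{Var}C+Y^2\operatorname{Var}D.$$
Multiply by $e^{tY}$, for small imaginary $t$, and take expectations. With $m=K_Y'$, the first identity gives $K_X'=c+\theta m$. Since $X-\theta Y=(1-\theta)X-\theta A$, the second then gives
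$$\theta(1-\theta)m'=\operatorname{Var}C+(m'+m^2)\operatorname{Var}D.$$
Setting $t=0$ shows that $\theta(1-\theta)>\operatorname{Var}D$.

If $D$ is constant, then $m'$ is constant, and $X$ and $A$ are gaussian. Otherwise $m=\lambda a\tan(at+\phi)$ with $\lambda,a>0$ and $|\phi|<\pi/2$. Rescale $X$ and $Y$ together so that $a=1$. With $\alpha=\theta\lambda<\lambda$ and $h(t)=\cos\phi/\cos(t+\phi)$, we obtain
$$M_Y=h^\lambda,\qquad M_X=e^{ct}h^\alpha,\qquad M_A=e^{-ct}h^{\lambda-\alpha}$$
for $|t+\phi|<\pi/2$. All moments are now finite, so $D$ is bounded by Lemma 1.

Put $T=\tan(t+\phi)$ and $N(s)=e^{-cs}M_C(s)=1+\nu s^2+O(s^3)$. For small $s$ and $T$, equation (4) becomes
$$(\cos s-T\sin s)^{-\alpha}=N(s)\,E(\cos sD-T\sin sD)^{-\lambda}.$$
Writing $(\alpha)_l$ for the rising factorial, the coefficients of $T^l$ give
$$(\alpha)_l\tan^ls\,\cos^{-\alpha}s=N(s)\,(\lambda)_l\,E[\tan^l(sD)\cos^{-\lambda}(sD)].$$
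The terms in $s^l$ give $ED^l=(\alpha)_l/(\lambda)_l$. The terms in $s^{l+2}$ then give
$$\frac l3+\frac\alpha2-\nu=\frac{(l+3\lambda/2)(l+\alpha)(l+\alpha+1)}{3(l+\lambda)(l+\lambda+1)},\qquad l=0,1,2,\dots$$
The denominator must divide the numerator as a polynomial in $l$. Since $\alpha<\lambda$, this forces $\lambda+1=3\lambda/2$ and $\lambda=\alpha+1$. So $\lambda=2$, $\alpha=1$, and $D$ is uniform on $[0,1]$. Taking $T=0$ gives $N(s)=s/\sin s$. ∎

This proves Theorem 2 for constant $B$. For the rest of Appendix A, all moments are finite.

### A.3 Tilting

A *tilt* is a probability measure whose density with respect to $P$ is a function of $Y$. Under any tilt, $(C,D)$ keeps its law and remains independent of $Y$. A family of tilts *escapes* if $Y\to+\infty$ in probability along it. In that case
$$X/Y-D\to0\quad\text{in probability}. \tag{5}$$

Let $P_t$ be the tilt with density $e^{tY}/M_Y(t)$, and $E_t$ its expectation. Under $P_t$, the variable $A$ remains independent of $(B,X)$. Put
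$$\tau=\sup\{t\ge0:M_Y(t)<\infty\}.$$
Let $b_-,b_+$ and $d_-,d_+$ be the smallest and largest points of the supports of $B$ and $D$. Put $\psi(x)=\max(b_-x,b_+x)$ and $W=\psi(D)$.

**Lemma 3** *Suppose that $0<\tau\le\infty$ and that $P_t$ escapes as $t\uparrow\tau$. Then $E_t|Y|\sim E_tY$, and*
$$E_t|Z-WY|^l=o(E_t|Y|^l),\qquad l=1,2.$$

Proof: For $t\ge0$, the variable $Y$ is stochastically larger under $P_t$ than under $P$. So the moments of its negative part $Y_-$ stay bounded, while $E_t|Y|\to\infty$.

Given $X=x$, the law of $B$ under $P_t$ is reweighted by $e^{txB}$. It concentrates at $b_\pm$ as $x\to\pm\infty$, uniformly in $t\ge t_0>0$. Hence, for each $\varepsilon>0$,
$$E_t\big[\,|Z-\psi(X)|^l\mid X\big]\le\varepsilon|X|^l+c_\varepsilon .$$
Finally, $|X|\le|C|+\delta|Y|$ and $|\psi(X)-WY|\le\beta|C|+2Y_-$. ∎

The next proof uses truncated exponential weights, an idea borrowed from the study of convolution tails (Foss and Korshunov 2007).

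**Lemma 4** *Suppose that $\tau<\infty$ and $M_A(\tau)<\infty$. If $\tau>0$, suppose also that $M_C$ is finite near zero. Then, along some escaping sequence, the law of $A$ converges to its original law reweighted by $e^{\tau A}$. Moreover, $|D|=1/\beta$ almost surely.*

Proof: The first assertion implies the second. Indeed, $A/Y\to0$ along the sequence, so $1=A/Y+BX/Y$ and (5) give $\beta|D|\ge1$. Lemma 1 gives the opposite inequality.

If $M_Y(\tau)=\infty$, use $P_t$ with $t\uparrow\tau$. Otherwise $P_\tau$ exists, and $E_\tau e^{\varepsilon Y_+}=\infty$ for every $\varepsilon>0$. We can therefore choose $r_k$ so that
$$w_k(y)=\exp\{k^{-2}\min(y_+,r_k)\}-1$$
satisfies $E_\tau w_k(Y)=1/k$. Since $kw_k\to0$ uniformly on each half-line $(-\infty,R]$, the tilts $Q_k=kw_k(Y)P_\tau$ escape.

Put $\alpha_k=kE_\tau w_k(A)$ and $\zeta_k=kE_\tau w_k(Z)$. On the event $\{|Z|\le R<A\}$ we have
$$w_k(Y)\ge e^{-R/k^2}w_k(A)-R/k^2 .$$
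The analogous bound holds on the disjoint event $\{|A|\le R<Z\}$. Take expectations, use independence, and let first $k$ and then $R$ tend to infinity. This gives $\limsup(\alpha_k+\zeta_k)\le1$.

On the other hand, the exponent in $w_k$ is subadditive, so
$$k\{w_k(A)+w_k(Z)+w_k(A)w_k(Z)-w_k(Y)\}\ge0 .$$
The mean of this variable is $\alpha_k+\zeta_k+\alpha_k\zeta_k/k-1$. It follows that $\alpha_k+\zeta_k\to1$ and
$$kE_\tau|w_k(Y)-w_k(A)-w_k(Z)|\to0. \tag{6}$$

Pass to a subsequence with $\alpha_k\to\alpha$, and let $f$ be continuous with compact support. From $X=C+DY$, the $Q_k$-expectation of $f(X)$ tends to $P(D=0)Ef(C)$. From (6), it tends to $\alpha E_\tau f(X)$, because $Z$ is bounded where $f(X)\ne0$. Thus $\alpha=P(D=0)$. If $\alpha>0$, the law of $C$ is the law of $X$ under $P_\tau$.

For $\tau=0$ this contradicts $\operatorname{Var}X=\operatorname{Var}C+\operatorname{Var}(DY)>\operatorname{Var}C$. For $\tau>0$ it gives $E_\tau e^{\varepsilon|X|}<\infty$ for some $\varepsilon>0$, and so
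$$\zeta_k\le kE_\tau\big(e^{\beta|X|/k^2}-1\big)\to0.$$
Then $P(D=0)=\alpha=1$, which is also impossible.

Hence $\alpha=0$. By (6) and the independence of $A$ and $Z$, the law of $A$ under $Q_k$ converges to its law under $P_\tau$. ∎

**Lemma 5** *$M_X$, $M_Y$, $M_A$ and $M_C$ are finite near zero.*

Proof: Otherwise neither $M_X$ nor $M_Y$ is. After a change of sign, $\tau=0$, and Lemma 4 gives $|D|=\delta=1/\beta$. By symmetry $|B|=1/\delta$. Then $EB^2\,ED^2=1$, contrary to Lemma 1. ∎

### A.4 Exponential tails

**Lemma 6** *If $M_Y$ is not finite everywhere, then $|B|$ and $|D|$ are each constant or scaled beta, and $A$ has exponential tails.*

Step 2 below is an asymptotic form of the argument of Lukacs (1955). For gamma limits of exponential tilts in general, see Balkema et al. (1999).

Proof: After a change of sign, $0<\tau<\infty$. By symmetry it suffices to prove the first claim for $D$. If $M_A(\tau)<\infty$, it follows from Lemma 4. In steps 1 and 2 we therefore assume $M_A(\tau)=\infty$, so that $P_t$ escapes as $t\uparrow\tau$.

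*Step 1: $W=|D|/\delta$ and $W>0$.* Under $P_t$, the law of $X$ has density $M_B(tx)/M_Z(t)$ with respect to its original law. If $M_Z(\tau)$ were finite, these densities would be dominated by a multiple of the integrable function $1+M_B(\tau x)$. Then $X$ would be tight, and (5) would give $D=0$. So $M_Z(t)\to\infty$, and $|X|\to\infty$ in probability. As $X=C$ when $D=0$, we get $P(D=0)=0$.

Suppose that $P(D>0)>0$. Then $P_t(X>0)$ stays away from zero, and
$$E[e^{tb_+X};X>0]\ge E[e^{tZ};X>0]\to\infty .$$
Hence $b_+>0$ and $M_X(\tau b_+)=\infty$.

If $b_+d_+<1$, choose $d_+<\theta<1/b_+$, and put $t=\tau-\theta s$ with $s>0$ small. Then $t+sD$ lies in a compact subset of $(0,\tau)$, so the right side of (4) is finite. But $s+tb_+>\tau b_+$, so the left side is infinite. Therefore $b_+d_+\ge1$, and Lemma 1 gives $b_+=\beta=1/\delta$.

In the same way, $P(D<0)>0$ implies $b_-=-1/\delta$. Thus $W=|D|/\delta$.

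*Step 2: the law of $W$.* Suppose that $W$ is not constant. Put $\mu=EW$ and $m=E_tY$, so that $E_tY^2=m'+m^2$. By Lemma 3,
$$E_tZ\sim\mu m,\qquad E_tA\sim(1-\mu)m,\qquad E_t[AZ]\sim E[W(1-W)]\,(m'+m^2).$$
Here $E[W(1-W)]>0$ by step 1. Since $A$ and $Z$ are independent,
$$\frac{m'}{m^2}\to\frac{\operatorname{Var}W}{E[W(1-W)]}=:\frac1\lambda>0 .$$
Also $1/m\to0$, so integration gives $m\sim\lambda/(\tau-t)$. Hence $K_Z'(t)\sim\mu\lambda/(\tau-t)$, and for each $u<1$,
$$K_Z(t+u(\tau-t))-K_Z(t)\to-\mu\lambda\log(1-u).$$
The same holds for $A$ with $1-\mu$ in place of $\mu$. Thus $(\tau-t)Z$ and $(\tau-t)A$ converge in law to independent gamma variables with shapes $\mu\lambda$ and $(1-\mu)\lambda$. By Lemma 3, $Z/Y-W\to0$ in probability. So $W$ has a beta law.

*Step 3: the tails of $A$.* Suppose that $M_A$ is finite everywhere. Lemma 4 applies, and after rescaling $|D|=\beta=1$. If $D$ is constant, Lemma 2 with the roles interchanged makes $Y$ gaussian or $A$ logistic. Both are excluded, so $D$ takes both values $\pm1$.

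Use the escaping sequence of Lemma 4, and let $A^*$ have the limiting law of $A$. With probability tending to one, $X$ has the sign of $D$. In that event,
$$C=(1-B)X-A\ge-A\ \text{ if }D=1,\qquad C=(1+B)X+A\le A\ \text{ if }D=-1 .$$
So both $P(D=1)P(C<-r)$ and $P(D=-1)P(C>r)$ are at most $P(A^*\ge r)$. Since $M_{A^*}$ is finite everywhere, so is $M_C$.

As $M_X$ is not finite everywhere, Lemma 4 now applies with the roles interchanged. It gives $|B|=1$, contrary to Lemma 1. Together with Lemma 5, this shows that $A$ has exponential tails. ∎

### A.5 Lighter tails

**Lemma 7** *If $M_Y$ is finite everywhere, then $|B|$ is constant and $A$ is gaussian.*

Proof: *Step 1: $X$ and $Y$ are unbounded.* If one of them is bounded, all variables in (3) are. Let $x^*$ and $c^*$ be the largest points of the supports of $X$ and $C$. For $y$ in the support of $Y$, the largest $x$ with $(x,y)$ in the joint support is
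$$u(y)=c^*+\max(d_-y,d_+y)\le x^* .$$
Since $A$ has infinite support, the joint support contains $(x^*,y)$ for infinitely many $y$. So the convex function $u$ attains its maximum at an interior point of the convex hull of the support of $Y$. It is therefore constant on that hull. The same argument shows that $\min(d_-y,d_+y)$ is constant there. Then $d_-=d_+=0$, which is impossible.

*Step 2: the coefficients take at most two values.* After a change of sign, $Y$ is unbounded above, so $P_t$ escapes as $t\to\infty$. Put $m=E_tY$. Since $m'/m^2=-(1/m)'$ is integrable at infinity, it tends to zero along some sequence.

Along this sequence $Y/m\to1$ in mean square, so $Z/m-W\to0$ in mean square by Lemma 3. But $\operatorname{Var}_tZ\le\operatorname{Var}_tY=m'=o(m^2)$. Hence $W$ is constant.

If $B\ge0$, then $X$ is stochastically larger under $P_t$ than under $P$, and (5) forces $D\ge0$. Likewise $B\le0$ forces $D\le0$. Thus $\psi(D)>0$ whenever $D\ne0$, and the constant $W$ is positive. So $D$ is constant or takes two values of opposite signs. By symmetry the same holds for $B$.

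If either coefficient is constant, Lemma 2 shows that both are and that $A$ is gaussian, since hyperbolic secant laws have exponential tails. We may therefore assume that both take two values.

*Step 3: the two values have equal size.* Now $Y$ is unbounded in both directions. By (5) and the concentration of $B$ noted in Lemma 3, we have $P_t(B=b_+)\to P(D>0)\in(0,1)$ as $t\to+\infty$. Changing the sign of $Y$ gives the same limit as $t\to-\infty$.

The odds of this event are a fixed multiple of $M_X(tb_+)/M_X(tb_-)$. So $K_X(u)-K_X(\kappa u)$ is bounded on $\mathbb R$, where $\kappa=b_-/b_+<0$. If $\kappa\ne-1$, iteration gives $K_X(u)=O(\log|u|)$ as $|u|\to\infty$, which is impossible for non-degenerate $X$. Hence $B=\pm\beta$, and $K_X(u)-K_X(-u)$ is bounded. By symmetry, $D=\pm\delta$ and $K_Y(u)-K_Y(-u)$ is bounded.

*Step 4: $M_A$ has finite order.* For $s,t\ge0$, convexity and step 3 give $K_X(s-\beta t)\le K_X(s+\beta t)+O(1)$, and similarly for $K_Y$. Taking logarithms in (4),
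$$K_A(t)+K_X(s+\beta t)-K_C(s)-K_Y(t+\delta s)=O(1).$$
Take successive differences in $(s,t)$ with steps $(-\beta,1)$, $(0,1)$ and $(-1/\delta,1)$, starting from $s\ge\beta+1/\delta$. They remove the last three terms. So the third difference of $K_A$ is bounded on $t\ge0$, and $K_A(t)=O(t^3)$ as $t\to\infty$. Changing the sign of $Y$ treats negative $t$. Since $|M_A(z)|\le M_A(\operatorname{Re}z)$, the entire function $M_A$ has order at most three.

*Step 5: $M_A$ has no zeros.* Equation (4) holds for all complex $s,t$. Suppose that $M_A(t_0)=0$, so that $t_0$ is not real. With $q=P(D=\delta)$,
$$qM_Y(t_0+z)+(1-q)M_Y(t_0-z)=0\qquad\text{for all }z .$$
Replacing $z$ by $-z$ shows that $q=1/2$. Thus $M_Y$ is odd about $t_0$, and likewise about $\bar t_0$. It therefore has the period $4i\operatorname{Im}t_0$. The characteristic function of $Y$ then equals one at a non-zero point, although $Y$ has a density.

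So $M_A$ has finite order and no zeros, and $A$ is gaussian. ∎

Lemmas 2, 6 and 7 prove Theorem 2.

## B PROOF OF IDENTIFIABILITY FOR MANY VARIABLES

In every model $\mathbf x$ has a density. So any set of probability one for a subvector has positive Lebesgue measure.

**Lemma 8** *Let $(e,b_1,\dots,b_r)$ and $(e',b'_1,\dots,b'_r)$ each have independent entries. Suppose that $e+\sum b_kz_k$ and $e'+\sum b'_kz_k$ have the same law for all $z$ in a set of positive measure. Then corresponding entries have the same characteristic function near zero. If every $M_{b_k}$ is finite near zero, they have the same law.*

Proof: Fix $k$. By Fubini's theorem, the set contains two points that differ only in coordinate $k$, with $0<|z'_k|<|z_k|$. Let $R$ be the ratio of the characteristic functions of $b_k$ and $b'_k$ near zero. Dividing the identities at the two points gives $R(u)=R(uz'_k/z_k)$ for small $u$. Iteration gives $R(u)=R(0)=1$. The claim for $e$ and $e'$ follows by cancellation.

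Under the last assumption, $b_k$ and $b'_k$ have the same law. Their characteristic functions are analytic and have isolated real zeros, so the cancellation extends to the whole line. ∎

The next lemma adapts the last-child argument of Peters et al. (2014). We label the variables in the true causal order.

**Lemma 9** *In a model satisfying property 4, every childless variable is explained by the others. Conversely, if $x_j$ is explained by the others and has children, the edge to its last child is exceptional. If the explaining coefficients are constant, that edge is of type (G) or (B).*

Proof: If $j$ is childless, row $j$ is independent of $\mathbf x_{-j}$, which gives the first claim.

For the converse, let $e',b'_k$ explain $x_j$. Let $i$ be its last child, and put $S=\{1,\dots,i-1\}\setminus\{j\}$. The variables after $i$ are functions of $\mathbf x_S$, $x_i$ and the later rows. So the conditional law of $x_j$ given $\mathbf x_{-j}$ almost surely depends only on $(\mathbf x_S,x_i)$. For $k>i$, the two-point argument of Lemma 8 then shows that the characteristic function of $b'_k$ equals one near zero. Thus $b'_k=0$.

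For almost every $s$, the conditional law of $(x_j,x_i)$ given $\mathbf x_S=s$ is therefore that of a reversible pair, with
$$A=e_i+\sum_{k\in S}b_{ik}s_k,\quad B=b_{ij},\quad C=e'+\sum_{k\in S}b'_ks_k,\quad D=b'_i .$$
For almost every $s$ it has the moments required by Theorem 2, and no $s_k$ is zero.

If (g) holds for one such $s$, the edge is of type (G). This uses Cramér's theorem that independent summands of a gaussian variable are gaussian or constant. If (b) holds for one such $s$, the edge is of type (B), because $M_A$ is the product of the generating functions of its summands and $b_{ij}$ is bounded.

Otherwise (h) holds for all these $s$, and $b'_i$ is not constant. It remains to show that every $b_{ik}$ with $k\in S$ is constant. Suppose one is not. By Fubini's theorem, we can fix the other coordinates of $s$ so that $A=A_0+zb_{ik}$ is hyperbolic secant for infinitely many $z=s_k$.

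The cumulants of every law (2) satisfy $\kappa_2\kappa_4-\kappa_3^2=2\kappa_2^3$. Let $\alpha_l$ and $\gamma_l$ be the cumulants of $A_0$ and $b_{ik}$, so that $\alpha_2,\gamma_2>0$. We obtain the polynomial identity
$$(\alpha_2+\gamma_2z^2)(\alpha_4+\gamma_4z^4)-(\alpha_3+\gamma_3z^3)^2=2(\alpha_2+\gamma_2z^2)^3 .$$
Degrees $0$ and $2$ give $\alpha_3^2=4\alpha_2^3$. Degrees $4$ and $6$ give $\gamma_3^2=4\gamma_2^3$. Degree $3$ gives $\alpha_3\gamma_3=0$, a contradiction. So the edge is of type (H). ∎

**Proof of Theorem 1.** We use induction on $n$, the case $n=1$ being trivial. Let $x_j$ be last in the order of the competing model. It is explained by the others, so by Lemma 9 it is childless in the true model too. The two versions of row $j$ then describe the same conditional law of $x_j$ given $\mathbf x_{-j}$.

Lemma 8 gives the conclusions for this row. In particular, a coefficient vanishes in one version exactly when it vanishes in the other. Deleting $x_j$ leaves two models of $\mathbf x_{-j}$ that satisfy the hypotheses. ∎

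**Proof of Theorem 3.** Let $x_j$ again be last in the competing model. Its conditional moments are finite at $n$ affinely independent values of $\mathbf x_{-j}$, so all entries of its competing row have finite moments.

Suppose that $j$ has a last child $i$ in the true model. As in Lemma 9, $E[x_j^2\mid\mathbf x_{-j}]$ does not depend on $x_k$ for $k>i$. Hence $E(b'_{jk})^2=0$ for these $k$. Conditioning on $\mathbf x_S$ gives (3), with $(A,B)$ independent of $X$ and $(C,D)$ independent of $Y$. As in section A.1, $D$ is not almost surely zero. Lemma 1 then makes $b_{ij}$ bounded, a contradiction.

So $j$ is childless in both models. The polynomials $E[x_j^m\mid\mathbf x_{-j}]$ given by the two rows agree on a set of positive measure, and hence identically. Their coefficients give all joint moments of the row, including each $Eb_{jk}^2$. Delete $x_j$ and repeat. ∎

## References

Balkema, A. A., C. Klüppelberg, and S. I. Resnick (1999). Limit laws for exponential families. *Bernoulli* 5.

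Beran, R. and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics* 20.

Forré, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.

Foss, S. and D. Korshunov (2007). Lower limits and equalities for convolution tails. *Annals of Probability* 35.

Hoyer, P. O., et al. (2008). Causal discovery of linear acyclic models with arbitrary distributions. *Proc. UAI*. arXiv:1206.3260.

Huang, B., et al. (2019). Specific and shared causal relation modeling and mechanism-based clustering. *Proc. NeurIPS*.

Immer, A., et al. (2023). On the identifiability and estimation of causal location-scale noise models. *Proc. ICML*.

Laha, R. G. and E. Lukacs (1960). On a problem connected with quadratic regression. *Biometrika* 47.

Lancaster, H. O. (1958). The structure of bivariate distributions. *Annals of Mathematical Statistics* 29.

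Li, X., et al. (2018). Learning subject-specific directed acyclic graphs with mixed effects structural equation models from observational data. *Frontiers in Genetics* 9.

Lukacs, E. (1955). A characterization of the gamma distribution. *Annals of Mathematical Statistics* 26.

Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin.

Mesters, G., A. Ribot, A. Seigal, and P. Zwiernik (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.

Peters, J., J. M. Mooij, D. Janzing, and B. Schölkopf (2014). Causal discovery with continuous additive noise models. *Journal of Machine Learning Research* 15. arXiv:1309.6779.

Shimizu, S., A. Hyvärinen, Y. Kano, and P. O. Hoyer (2005). Discovery of non-gaussian linear causal models using ICA. *Proc. UAI*. arXiv:1207.1413.

Shimizu, S., P. O. Hoyer, A. Hyvärinen, and A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7.

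Zhang, K. and A. Hyvärinen (2009). On the identifiability of the post-nonlinear causal model. *Proc. UAI*. arXiv:1205.2599.
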